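\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,booktabs}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\title{Making Regular Semivalues Efficient on Monotone Games:\\
An Extension Operator That Keeps Rankings,\\ Null Players, and Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Banzhaf value is usually made efficient by sharing the surplus equally or proportionally.
The first method can pay or charge null players.
Under the second, a player can lose when one of her coalitions becomes more valuable.
The Shapley value has neither defect, but it ranks the players differently.
We show that, on monotone games, none of these sacrifices is necessary.
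For a fixed player set, we construct an efficient extension operator that applies to every regular semivalue and, more generally, to every solution satisfying a responsiveness condition.
Its output ranks the players exactly as its input does, vanishes exactly for null players, and is strictly coalitionally monotonic.
The operator also preserves continuity, anonymity, homogeneity, and self-duality.
Additivity, marginality, and covariance cannot be added unless the semivalue already has the Shapley ranking.
A second construction, for games of total worth at most one, handles all player sets at once.
It yields an efficient power index that has the Banzhaf ranking in every simple game and is free of the donation and bloc paradoxes.
\end{abstract}

\section{Introduction}
\subsection{Motivation and overview}

Many solutions for cooperative games with transferable utility (TU-games) are valued for the comparisons they make, although their payoffs do not add up to the worth of the grand coalition.
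The leading example is the Banzhaf value \citep{banzhaf1965}.
To divide a budget with such a solution, or to report shares of power, one must first make it efficient.

\citet{fkn2025} formalize this step as an \emph{efficient extension operator}, which sends each benchmark solution to an efficient one.
They characterize the two operators in common use, equal surplus sharing (ESS) and proportional sharing (PS).
Their aim is to retain the normative content of the benchmark, and they leave open which axioms can be retained together.

For the Banzhaf value on monotone games, three features are at stake.
It ranks the players in a particular way.
It gives zero to null players and a positive payoff to all others.
Finally, it is monotonic: when the worth of a coalition rises, the members gain and the outsiders lose.
Each standard remedy keeps two of the three.

\begin{center}
\begin{tabular}{lccc}
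\toprule
 & Banzhaf ranking & Null players & Monotonicity\\
\midrule
Equal surplus sharing & yes & no & yes\\
Proportional sharing & yes & yes & no\\
Switching to the Shapley value & no & yes & yes\\
\midrule
This paper & yes & yes & yes\\
\bottomrule
\end{tabular}
\end{center}

A better sharing formula does not remove the conflict.
With six or more players, no continuous efficient solution that depends only on the Banzhaf payoffs and the total worth has the second and third features.
With seven or more, neither does the image of the Banzhaf value under any operator that satisfies the two universal axioms of \citet{fkn2025} on the domain of all solutions (Theorem~\ref{thm:imp}).

Our main result, Theorem~\ref{thm:main}, shows that the three features are nevertheless compatible with efficiency.
We give each coalition a small \emph{guarantee}, computed from its contributions to the other players.
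We then rescale the benchmark by a constant and share the surplus or deficit as equally as the guarantees allow.
This \emph{constrained surplus sharing operator} delivers all three features, and it preserves continuity, anonymity, homogeneity, and self-duality.
It applies to a class of benchmarks that we call responsive, which contains all regular semivalues as well as nonlinear solutions.
Among linear anonymous benchmarks, the class cannot be enlarged (Corollary~\ref{cor:linear}).
Nor can additivity, marginality, or covariance be added to the list, unless the semivalue ranks the players as the Shapley value does (Theorem~\ref{thm:sharp}).

Applications to voting compare assemblies of different sizes, so the index should ignore the arrival of a null player.
Theorem~\ref{thm:var} achieves this, without homogeneity, on monotone games of total worth at most one.
As a consequence, there is an efficient power index that orders the voters exactly as the Banzhaf index does and under which giving up voting rights never pays (Corollary~\ref{cor:vote}).

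\subsection{Related literature}

The proportional normalization of the Banzhaf value is studied by \citet{dubeyshapley1979} and \citet{brinklaan1998}, and the additive one by \citet{hammerholzman1992}.
\citet{ruiz1998} treat additive normalizations of general semivalues.
The construction closest to ours is the least square nucleolus of \citet{ruiz1996}, which amounts to projecting the Banzhaf value onto the set of imputations.
Our projection uses lower bounds for all coalitions, and most of the work lies in choosing them.
\citet{hiraki2026} repair a surplus sharing rule by excluding inactive players from the surplus, at the cost of continuity.

In the theory of voting power, \citet{fm1995} show that the normalized Banzhaf index suffers from the donation and bloc paradoxes, while the Shapley--Shubik index does not.
\citet{fmz1998} show that the Shapley--Shubik index can reverse the order of two voters when a disjoint second chamber is added, while the Banzhaf index cannot.
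The two indices have the same ranking on restricted classes, such as weighted games \citep{diffo2002}, but not in general.
The index of \citet{felsenthal2016} avoids several paradoxes, but it gives zero to some non-null voters and so does not have the Banzhaf ranking.
The recursive measure of \citet{abizadehvetta} satisfies the donation and bloc postulates but is not efficient.
We know of no earlier efficient index that combines these postulates with the Banzhaf ranking on all simple games.

On the technical side, we maximize a separable concave function over the core of a convex game.
The optimality conditions for such problems are due to \citet{fujishige1980} and \citet{groenevelt1991}.
The egalitarian solution of \citet{duttaray1989} for convex games is the best-known instance; see \citet{hokari2002} for generalizations.
We apply these conditions to an auxiliary game of guarantees, so the original game need not be convex or have a nonempty core.
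The facts we need are proved below.

Section~\ref{sec:pre} fixes notation.
Section~\ref{sec:main} presents the operator and the main result.
Section~\ref{sec:var} turns to variable player sets and voting games.
Section~\ref{sec:disc} examines the limits of the results, and Section~\ref{sec:conc} concludes.
Proofs are collected in the Appendices.

\section{Preliminaries}\label{sec:pre}

Fix $N=\{1,\dots,n\}$ with $n\ge2$.
Unless stated otherwise, a \emph{game} is a monotone TU-game: a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$ and $v(S)\le v(T)$ whenever $S\subseteq T$.
A \emph{solution} assigns a vector in $\mathbb R^N$ to each game, and $\mathcal F$ is the set of solutions.
We write $S\cup i$ for $S\cup\{i\}$, and $y(L)=\sum_{i\in L}y_i$ for $y\in\mathbb R^N$.

Player $i$ is \emph{null} if $v(S\cup i)=v(S)$ for all $S$.
Players $i$ and $j$ are \emph{symmetric} if $v(S\cup i)=v(S\cup j)$ for all $S\subseteq N\setminus\{i,j\}$.
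The unanimity game $u_T$ equals $1$ on supersets of $T$ and $0$ elsewhere.
The \emph{dual} of $v$ is $v^d(S)=v(N)-v(N\setminus S)$.

A game $w$ is an \emph{$S$-increase} of a game $v$ by $\delta>0$ if $w(S)=v(S)+\delta$ and $w(T)=v(T)$ for $T\ne S$.
If $v\le w$ are games, one can pass from $v$ to $w$ by $S$-increases at the coalitions where they differ.
Indeed, treating larger coalitions first keeps every intermediate function monotone.

We use the following axioms for a solution $\varphi$. The last one refers to a benchmark $f\in\mathcal F$.

\begin{itemize}
\item[] \textbf{Efficiency (E):} $\sum_{i\in N}\varphi_i(v)=v(N)$.
\item[] \textbf{Exact null player property (NP):} $\varphi_i(v)=0$ if $i$ is null in $v$, and $\varphi_i(v)>0$ otherwise.
\item[] \textbf{Coalitional monotonicity (CM):} If $w$ is an $S$-increase of $v$, then $\varphi_i(w)\ge\varphi_i(v)$ for $i\in S$ \citep{young1985}.
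\item[] \textbf{Strict coalitional monotonicity (SCM):} If $w$ is an $S$-increase of $v$, then $\varphi_i(w)>\varphi_i(v)$ for $i\in S$ and $\varphi_j(w)<\varphi_j(v)$ for $j\notin S$.
\item[] \textbf{Equal treatment (ET):} Symmetric players receive equal payoffs.
\item[] \textbf{Anonymity (A):} Renaming the players renames their payoffs accordingly.
\item[] \textbf{Continuity (C):} $\varphi(v)$ is continuous in $v$.
\item[] \textbf{Homogeneity (H):} $\varphi(tv)=t\varphi(v)$ for $t>0$.
\item[] \textbf{Self-duality (SD):} $\varphi(v^d)=\varphi(v)$.
\item[] \textbf{Ordinal equivalence to $f$ ($f$-OE):} $\varphi_i(v)\ge\varphi_j(v)$ if and only if $f_i(v)\ge f_j(v)$.
\end{itemize}

A \emph{semivalue} \citep{dnw1981} is a solution
\[
f_i(v)=\sum_{S\subseteq N\setminus i}p_{|S|}\bigl(v(S\cup i)-v(S)\bigr),
\qquad p_s\ge0,\qquad \sum_{s=0}^{n-1}\binom{n-1}{s}p_s=1 .
\]
It is \emph{regular} if every $p_s$ is positive.
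The Banzhaf value $Bz$ has $p_s=2^{1-n}$, and the Shapley value $Sh$ has $p_s=s!(n-1-s)!/n!$.
Under an $S$-increase by $\delta$, each member of $S$ gains $p_{|S|-1}\delta$ and each outsider loses $p_{|S|}\delta$.
Regular semivalues satisfy (NP), (SCM), (ET), (A), (C), and (H).

Following \citet{fkn2025}, an \emph{efficient extension operator} on $\mathcal D\subseteq\mathcal F$ is a map $\Phi:\mathcal D\to\mathcal F$ all of whose values satisfy (E).
The standard examples are
\[
ESS_i(f)(v)=f_i(v)+\frac1n\Bigl(v(N)-\sum_{k\in N}f_k(v)\Bigr),
\qquad
PS_i(f)(v)=\frac{f_i(v)}{\sum_{k\in N}f_k(v)}\,v(N),
\]
the latter where the denominator is positive.

\section{The constrained surplus sharing operator}\label{sec:main}

\subsection{Why sharing formulas fail}

The two universal axioms that \citet{fkn2025} impose on an operator are the following.

\begin{itemize}
\item[] \textbf{Operator equal treatment (OET):} If $f_i=f_j$ as functions, then $\Phi_i(f)=\Phi_j(f)$.
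\item[] \textbf{Equality for equal surplus (EES):} If $f_i(v)=f'_i(v)$ and $\sum_kf_k(v)=\sum_kf'_k(v)$, then $\Phi_i(f)(v)=\Phi_i(f')(v)$.
\end{itemize}
Their situational axioms, in turn, imply that $\Phi(f)(v)$ depends on $v$ only through $f(v)$ and $v(N)$.
Either restriction rules out the extension we seek.

\begin{theorem}\label{thm:imp}
\leavevmode
\begin{itemize}
\item[(1)] Let $n\ge6$. No solution that depends on $v$ only through $Bz(v)$ and $v(N)$ satisfies (E), (NP), (CM), and (C).
\item[(2)] Let $n\ge7$. If an efficient extension operator $\Phi$ on $\mathcal F$ satisfies (OET) and (EES), then $\Phi(Bz)$ violates (NP) or (CM).
\end{itemize}
\end{theorem}

Part (1) covers every continuous rationing rule that treats the Banzhaf payoffs as claims.
A successful continuous extension must therefore use further information about the game.

\subsection{The operator and the main result}

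We first describe the admissible benchmarks.

\begin{definition}
A solution $f$ is \emph{responsive} if it satisfies (ET) and there is $\kappa>0$ with the following property.
Whenever $w$ is an $S$-increase of $v$ by $\delta$, the change $\Delta_k=f_k(w)-f_k(v)$ is constant over $k\in S$, is constant over $k\notin S$, and satisfies
\[
\Delta_i-\Delta_j\ge\kappa\delta\qquad\text{for all } i\in S,\ j\notin S .
\]
We write $\mathcal R$ for the set of responsive solutions and $\kappa(f)$ for the largest such $\kappa$.
\end{definition}

Every regular semivalue is responsive.
So is the solution $v\mapsto Bz(h\circ v)$, where $h(0)=0$ and the difference quotients of $h$ are bounded below by a positive constant.
A responsive solution need not be linear or continuous, and it may pay null players.

Fix $f\in\mathcal R$.
Let $K=K(f)$ be the smallest number such that
\begin{equation}\label{eq:K}
K\sum_{i\in N}\bigl(f_i(v)-f_j(v)\bigr)\ge v(N)\qquad\text{whenever $j$ is null in $v$.}
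\end{equation}
Lemma~\ref{lem:null} shows that $K$ exists and that $0<K\le1/\kappa(f)$.
For a semivalue, \eqref{eq:K} says that $Kf$ leaves no surplus when a null player is present.
Put $\tau=K\kappa(f)/24$ and $\varepsilon=\tau^n/n$.
The guarantee of a coalition $L$ is
\begin{equation}\label{eq:z}
z_v(L)=(1-\varepsilon)\,q_v(L)+\varepsilon\sum_{i\in L}Sh_i(v),
\end{equation}
where
\[
q_v(L)=\tau^{\,n-|L|}\sum_{T\subseteq N\setminus L}\bigl(v(T\cup L)-v(T)\bigr).
\]
Up to a factor depending on $|L|$, the term $q_v(L)$ is the influence of $L$ in the sense of \citet{marichal2000}.
Note that $z_v(N)=v(N)$.
The efficient allocations that honor the guarantees form the core of $z_v$,
\[
C(z_v)=\{y\in\mathbb R^N: y(N)=z_v(N),\ y(L)\ge z_v(L)\text{ for all }L\subseteq N\}.
\]
The Appendices show that this set is nonempty.

\begin{definition}
The \emph{constrained surplus sharing operator} $CSS:\mathcal R\to\mathcal F$ is given by
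\[
CSS(f)(v)=\operatorname*{arg\,min}_{y\in C(z_v)}\ \sum_{i\in N}\bigl(y_i-Kf_i(v)\bigr)^2 .
\]
\end{definition}

Without the inequality constraints, the minimizer would be $ESS(Kf)(v)$.
Thus $CSS(f)$ departs from equal sharing of the surplus of $Kf$ only when a guarantee would be violated.

\begin{theorem}\label{thm:main}
For every responsive $f$, the solution $CSS(f)$ satisfies (E), ($f$-OE), (NP), and (SCM).
Each of (C), (A), (H), and (SD) that holds for $f$ also holds for $CSS(f)$.
Moreover, $CSS(Sh)=Sh$.
\end{theorem}

The proof is in Appendices~\ref{app:alloc} and~\ref{app:main}. It rests on three properties of the guarantees.

First, they grow steeply: adding a player to a coalition at least triples its guarantee.
If the guarantee of $L$ binds, every outsider therefore receives at least twice as much as any member of $L$.
A binding constraint can thus only protect the lowest-paid players, and it cannot disturb the order given by $f$.
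This is why the ranking survives, ties included, even though the guarantees take no account of it.

Second, the guarantees are positive for non-null players, yet small enough to be covered by the rescaled benchmark.
This gives (NP).

Third, they move in the right direction.
The binding constraints divide the players into tiers, and each tier shares the difference between two guarantees.
When $v(S)$ rises, this difference grows for a tier inside $S$ and shrinks for a tier outside $S$.
The small Shapley term in \eqref{eq:z} makes these changes strict.
A tier that contains both members and outsiders may lose.
Its members then move ahead of its outsiders in the benchmark, and this outweighs the loss.

For linear anonymous benchmarks, responsiveness is also necessary.
Such a solution has the form
\[
f_i(v)=\sum_{S\ni i}a_{|S|}v(S)-\sum_{S\not\ni i}b_{|S|}v(S).
\]
Its ranking is determined by the numbers $d_s=a_s+b_s$ for $1\le s\le n-1$.

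\begin{corollary}\label{cor:linear}
For a linear anonymous solution $f$, the following are equivalent.
\begin{itemize}
\item[(1)] Some solution satisfies ($f$-OE) and (SCM).
\item[(2)] $d_s>0$ for $1\le s\le n-1$; that is, $f$ is responsive.
\item[(3)] Some solution satisfies (E), ($f$-OE), (NP), (SCM), (C), (A), and (H).
\end{itemize}
\end{corollary}

\section{Efficient extension with a variable player set}\label{sec:var}

The constants $K$ and $\tau$ depend on $n$, so adding a null player may change the payoffs under $CSS(f)$.
In this section we remove that dependence.

\subsection{Semivalues on all player sets}

Let $\mathcal G$ be the class of monotone games $(N,v)$ with $v(N)\le1$, where $N$ is any nonempty finite subset of an infinite universe of players.
A semivalue on $\mathcal G$ is given by a probability measure $\xi$ on $[0,1]$ \citep{dnw1981}. Its weights for $n$ players are
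\[
p^n_s=\int_0^1t^s(1-t)^{n-1-s}\,d\xi(t).
\]
They are all positive exactly when $\xi((0,1))>0$.
The Banzhaf value corresponds to the point mass at $1/2$.
The earlier axioms are now imposed within $\mathcal G$ for each player set, and (A) refers to all bijections between player sets.
We add one axiom.

\begin{itemize}
\item[] \textbf{Null player out (NPO):} Deleting a null player does not change the payoffs of the others \citep{derkshaller1999}.
\end{itemize}

\begin{theorem}\label{thm:var}
Let $f$ be the semivalue on $\mathcal G$ given by $\xi$.
There is a solution on $\mathcal G$ satisfying (E), ($f$-OE), (NP), (SCM), (C), (A), and (NPO) if and only if $\xi((0,1))>0$.
If, in addition, $\xi$ is symmetric about $1/2$, the solution can be chosen to satisfy (SD) as well.
\end{theorem}

The solution is explicit.
Choose $\alpha\in(0,1/2]$ with $\mu=\xi([\alpha,1-\alpha])>0$, and put
\[
\theta=\frac\alpha6,\qquad\eta=\frac\theta2,\qquad
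c(t)=\mu\,t\Bigl(\frac\alpha2\Bigr)^{1/t}\ \ (t>0),\qquad c(0)=0 .
\]
Given $(N,v)$, write $x=f(N,v)$ and $p_s=p^n_s$.
For $L\subsetneq N$, let $x^L_1\ge\dots\ge x^L_{|L|}$ be the coordinates of $x$ in $L$, and define
\begin{align*}
O(L)&=(1-\eta)\sum_{k=1}^{|L|}\eta^{k-1}x^L_k,\\
R(L)&=\sum_{T\supseteq N\setminus L}p_{|T|-1}\bigl(v(N)-v(T)\bigr)+\sum_{T\subseteq L}p_{|T|}\,v(T).
\end{align*}
The guarantees are
\begin{equation}\label{eq:z2}
z(L)=\theta^{\,n-|L|}\bigl(O(L)+R(L)\bigr)\quad(L\subsetneq N),\qquad z(N)=v(N),
\end{equation}
and the solution is
\begin{equation}\label{eq:phi2}
\varphi(N,v)=\operatorname*{arg\,max}_{y\in C(z)}\ \sum_{i\in N}\Bigl(x_iy_i-\int_0^{y_i}c(t)\,dt\Bigr).
\end{equation}

Both changes from Section~\ref{sec:main} deal with large player sets.
The Banzhaf payoffs can be exponentially small in $n$, so no single constant $K$ works for all $n$.
The flatness of $c$ near zero takes over the role of $K$.
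In addition, the benchmark reacts only slightly to any one coalition, so the guarantees must react equally slightly.
For this reason they are built from the weights of $f$ itself.

\subsection{Voting games}

A \emph{simple game} is a monotone game with values in $\{0,1\}$ and $v(N)=1$.
A simple game $w\ne v$ arises from $v$ by a \emph{transfer} from $j$ to $i$ if $w\ge v$ on coalitions containing $i$ but not $j$, $w\le v$ on coalitions containing $j$ but not $i$, and $w=v$ elsewhere \citep[see][]{fm1995}.
In a weighted game, any donation of weight from $j$ to $i$ that changes the winning coalitions is a transfer.
Voter $i$ \emph{annexes} $j$ if $j$ leaves and $i$ casts both votes.
The \emph{bicameral game} of $(N_1,v_1)$ and $(N_2,v_2)$, with $N_1\cap N_2=\emptyset$, is $v(S)=v_1(S\cap N_1)\,v_2(S\cap N_2)$.

\begin{corollary}\label{cor:vote}
There is an index on the class of all simple games that satisfies (E), ($Bz$-OE), (NP), (A), (SD), and (NPO), and has the following properties.
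\begin{itemize}
\item[(1)] A transfer strictly benefits the recipient and strictly harms the donor.
\item[(2)] A voter who annexes a non-null voter strictly gains.
\item[(3)] The voters of a chamber are ranked in the same way in that chamber and in any bicameral game containing it.
\end{itemize}
\end{corollary}

The normalized Banzhaf index fails (1) and (2), and the Shapley--Shubik index fails (3).
Property (3) is the ordinal form of the bicameral postulate of \citet{fmz1998}.
We do not claim its stronger form, which asks that ratios of power be unchanged.

\section{Discussions}\label{sec:disc}

\subsection{Axioms that cannot be preserved}

We return to a fixed player set. Semivalues satisfy three further classical axioms.

\begin{itemize}
\item[] \textbf{Additivity (AD):} $\varphi(v+w)=\varphi(v)+\varphi(w)$.
\item[] \textbf{Marginality (M):} $\varphi_i(v)$ depends only on the marginal contributions of $i$.
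\item[] \textbf{Covariance (COV):} $\varphi(v+\sum_ie_iu_{\{i\}})=\varphi(v)+e$ for all $e\in\mathbb R^N_+$.
\end{itemize}

The next result follows by reduction to the argument of \citet{young1985}.

\begin{theorem}\label{thm:sharp}
Let $f$ be a regular semivalue, and let $\varphi$ satisfy (E), (NP), and ($f$-OE).
If $\varphi$ satisfies one of (AD), (M), and (COV), then $\varphi=Sh$.
In particular, $f$ then ranks the players as the Shapley value does in every game.
\end{theorem}

For $n\ge4$, the Banzhaf and Shapley rankings differ, because $d_1=d_2$ for the former and $d_1>d_2$ for the latter.
For any regular semivalue without the Shapley ranking, Theorems~\ref{thm:main} and~\ref{thm:sharp} thus settle the preservation question for the axioms listed here on a fixed player set.
Given (E), (NP), and ($f$-OE), each of (AD), (M), and (COV) must be given up, and all its other axioms can be kept together.

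\subsection{Scale and sensitivity}

Our extensions preserve the order of the benchmark payoffs, but not their ratios.
For the Banzhaf value and large $n$, they can turn small differences into very unequal payoffs.

High sensitivity is unavoidable at least in some games.
Let $N$ consist of two groups $P$ and $Q$ of $k$ players each.
In the game $\frac12u_P+2^{-k}\sum_{i\in Q}u_{\{i\}}$, all Banzhaf payoffs are equal, so (E) and ($Bz$-OE) give $Q$ at least $1/4$.
In the game $\frac12u_P$, whose worths differ by at most $k2^{-k}$, (NP) gives $Q$ nothing.
We do not know how mild an extension can be away from such games.

On restricted classes one can be milder.
The proof of Theorem~\ref{thm:main} works for any $K>0$ with $\tau=\min\{1,K\kappa(f)\}/24$, except for the claim about $Sh$ and except that null players are then shown to receive zero only in games where \eqref{eq:K} holds.
For the Banzhaf value, \eqref{eq:K} holds with $K=1$ in every simple game with $v=v^d$, since then $\sum_iBz_i(v)\ge1$ \citep{dubeyshapley1979}.
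On these games, which include weighted majority games without ties, one may therefore use ordinary equal surplus sharing subject to the guarantees.

\subsection{Games that are not monotone}

The restriction to monotone games cannot be dropped.
Let $n\ge4$ and consider the nonmonotone game $v=4u_{\{1,2,3\}}-u_{\{1,2\}}-u_{\{1,3\}}-u_{\{2,3\}}$.
Here $Bz(v)=0$ and $v(N)=1$.
Hence (E) and ($Bz$-OE) give the null player $4$ the payoff $1/n$.
\citet{hiraki2026} note a similar conflict for the stand-alone benchmark.

\section{Concluding remarks}\label{sec:conc}

On monotone games, a regular semivalue can be made efficient while its ranking, its treatment of null players, and its monotonicity all remain intact.
The familiar paradoxes of the normalized Banzhaf index thus come from the method of normalization, and efficiency does not force them.

Two questions remain open here.
We do not know whether (NPO) can be combined with all the conclusions of Theorem~\ref{thm:main}, including homogeneity, on monotone games of unbounded worth.
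Also, the Myerson and Aumann--Dr\`eze values generally ignore the worths of some coalitions.
They are then not responsive, and our results do not cover them.

\appendix
\numberwithin{lemma}{section}
\numberwithin{equation}{section}

\begin{center}\Large\bf Appendix\end{center}

\section{Allocation under guarantees}\label{app:alloc}

Call $z:2^N\to\mathbb R_+$ \emph{steep} if $z(\emptyset)=0$ and $z(L\cup i)\ge3z(L)$ whenever $i\notin L$.
Its core $C(z)$ is a compact convex subset of $\mathbb R^N_+$.
To see that it is nonempty, let $P_k=\{1,\dots,k\}$ and $y_k=z(P_k)-z(P_{k-1})\ge\frac23z(P_k)$.
If the largest element of $L$ is $k$, then either $L=P_k$ and $y(L)=z(L)$, or $z(L)\le\frac13z(P_k)\le y_k\le y(L)$.

Let $c:\mathbb R_+\to\mathbb R_+$ be an increasing bijection with $|c(s)-c(t)|\le|s-t|$.
For $x\in\mathbb R^N$ and steep $z$, let $\Gamma(x,z)$ be the unique maximizer over $C(z)$ of the strictly concave function
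\[
y\mapsto\sum_{i\in N}\Bigl(x_iy_i-\int_0^{y_i}c(t)\,dt\Bigr).
\]
For $c(t)=t$, this is the Euclidean projection of $x$ onto $C(z)$.
Given $y\in C(z)$, call $L$ \emph{tight} if $y(L)=z(L)$.

\begin{lemma}\label{lem:basic}
Let $y=\Gamma(x,z)$ and $r_i=x_i-c(y_i)$.
\begin{itemize}
\item[(1)] For every real $t$, the sets $\{i:r_i\le t\}$ and $\{i:r_i<t\}$ are tight. If $r_i>r_j$, then $y_i\ge2y_j$ and $x_i>x_j$.
\item[(2)] If $x_i\ge x_j$, then $y_i\ge y_j$. If $x_i>x_j$ and $y_i>0$, then $y_i>y_j$.
\item[(3)] If $x_j=\min_ix_i$ and $\sum_{i\in L}c^{-1}(x_i-x_j)\ge z(L)$ for all $L\ni j$, then $y_j=0$.
\item[(4)] $\Gamma$ is continuous in $(x,z)$.
\end{itemize}
\end{lemma}

\begin{proof}
(1) If $L$ is tight and $i\notin L$, then
\begin{equation}\label{eq:gap}
y_i\ge z(L\cup i)-z(L)\ge2z(L)=2y(L).
\end{equation}
If $L$ and $M$ are tight and neither contains the other, \eqref{eq:gap} gives $y(M)\ge2y(L)$ and $y(L)\ge2y(M)$.
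Then $y$ vanishes on $L\cup M$, and every subset of $L\cup M$ is tight.
Hence the tight sets are closed under union and intersection.

Let $L_j$ be the smallest tight set containing $j$.
If $i\in L_j\setminus j$, no tight set contains $j$ without $i$, so a small transfer from $j$ to $i$ stays in $C(z)$.
It changes the objective at the rate $r_i-r_j$, and hence $r_i\le r_j$.
Each of the two sets in the statement is therefore the union of the sets $L_j$ of its elements, and is tight.
If $r_i>r_j$, then $i\notin L_j$.
So \eqref{eq:gap} gives $y_i\ge2y_j\ge y_j$, and $x_i=r_i+c(y_i)>r_j+c(y_j)=x_j$.

(2) Let $x_i\ge x_j$. By (1), $r_i\ge r_j$.
If $r_i=r_j$, then $c(y_i)-c(y_j)=x_i-x_j$.
If $r_i>r_j$, then $y_i\ge2y_j$.
Both claims follow in either case.

(3) Suppose that $y_j>0$, and let $L=\{i:r_i\le r_j\}$.
For $i\in L$ we have $c(y_i)\ge x_i-x_j+c(y_j)>x_i-x_j$.
Hence $y(L)>\sum_{i\in L}c^{-1}(x_i-x_j)\ge z(L)$, although $L$ is tight.

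(4) Let $(x^\nu,z^\nu)\to(x,z)$.
The vectors $y^\nu=\Gamma(x^\nu,z^\nu)$ are bounded.
Pass to a subsequence converging to some $\bar y$, which lies in $C(z)$.
Put $\bar r_i=x_i-c(\bar y_i)$, let $t_1<\dots<t_k$ be the values of $\bar r$, and let $M_l=\{i:\bar r_i\le t_l\}$.
For large $\nu$, each $M_l$ is a set of the kind in (1) for $y^\nu$.
Hence $\bar y(M_l)=z(M_l)$ in the limit.
For every $y'\in C(z)$,
\[
\sum_i\bar r_i(y'_i-\bar y_i)=-\sum_{l<k}(t_{l+1}-t_l)\bigl(y'(M_l)-\bar y(M_l)\bigr)\le0 .
\]
By concavity, $\bar y=\Gamma(x,z)$.
Thus every limit point of $(y^\nu)$ equals $\Gamma(x,z)$.
\end{proof}

\begin{lemma}\label{lem:mono}
Let $z$ and $z'$ be steep, and put $D=z'-z$.
Let $x'-x$ equal $a$ on $S$ and $-b$ on $N\setminus S$, where $a+b>0$.
Suppose that the players are ordered so that both $x$ and $x'$ are nondecreasing.
Suppose also that, for all initial segments $M\subsetneq L$ of this order, including $\emptyset$ and $N$,
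\begin{itemize}
\item[(i)] $D(L)>D(M)$ if $L\setminus M\subseteq S$;
\item[(ii)] $D(L)<D(M)$ if $L\setminus M\subseteq N\setminus S$;
\item[(iii)] $|D(L)-D(M)|<a+b$ in all other cases.
\end{itemize}
Then $y=\Gamma(x,z)$ and $y'=\Gamma(x',z')$ satisfy $y'_i>y_i$ for $i\in S$ and $y'_j<y_j$ for $j\notin S$.
\end{lemma}

\begin{proof}
Define $r$ and $r'$ as in Lemma~\ref{lem:basic}.
Suppose that $i\in S$ and $y'_i\le y_i$, so that $r'_i-r_i\ge a$.
Let
\[
L=\{k:r_k\le r_i\},\qquad M=\{k:r'_k<r'_i\}.
\]
By Lemma~\ref{lem:basic}(1), $L$ is tight for $y$ and $M$ is tight for $y'$.
The same statement shows that $x$ is strictly larger outside $L$ than inside, and likewise for $x'$ and $M$.
So both sets are initial segments.
Since $i\in L\setminus M$, we have $M\subsetneq L$.
With $U=L\setminus M$, tightness and the core constraints give $y(U)\le z(L)-z(M)$ and $y'(U)\ge z'(L)-z'(M)$. Hence
\begin{equation}\label{eq:U}
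y'(U)-y(U)\ge D(L)-D(M).
\end{equation}

For $k\in U$ we have $r'_k-r_k\ge r'_i-r_i\ge a$, and so
\[
c(y'_k)-c(y_k)\le x'_k-x_k-a .
\]
If $k\in S$, this gives $y'_k\le y_k$.
If $k\notin S$, it gives $y'_k\le y_k-(a+b)$, because $c$ is increasing and $1$-Lipschitz.
Thus the left side of \eqref{eq:U} is at most $0$ if $U\subseteq S$, and at most $-(a+b)$ otherwise.
This contradicts (i) or (iii).

For the outsiders, exchange $(x,z)$ with $(x',z')$, $S$ with $N\setminus S$, and $a$ with $b$.
The hypotheses are unchanged by this exchange.
\end{proof}

When $S=N$, only (i) is relevant and the value of $b$ plays no role.

\section{Proofs in Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:imp}]
Let $P=\{1,2,3\}$ and $Q=\{4,5,6\}$.
Let $g_P(S)=1$ if $|S\cap P|\ge2$ and $g_P(S)=0$ otherwise, and define $g_Q$ likewise.
For $0\le t\le1/9$, put
\begin{align*}
v_t&=4t\,u_{P\cup Q}+5t\,g_P+(1-9t)\,u_P,\\
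w_t&=4t\,u_Pg_Q+5t\,g_P+(1-9t)\,u_P,
\end{align*}
where $u_Pg_Q$ is the pointwise product.
Both games have total worth one, and the players outside $P\cup Q$ are null.
The Banzhaf payoffs of a member of $P$ and of a member of $Q$ are $(\frac1{32},\frac1{32})$ in $u_{P\cup Q}$, $(\frac18,\frac1{16})$ in $u_Pg_Q$, $(\frac12,0)$ in $g_P$, and $(\frac14,0)$ in $u_P$.
They are therefore $(\frac14+\frac{3t}8,\frac t8)$ in $v_t$ and $(\frac14+\frac{3t}4,\frac t4)$ in $w_t$. So
\[
Bz(w_t)=Bz(v_{2t})\qquad(0\le t\le1/18).
\]
Moreover, $w_t\ge v_t$, and the two games differ only at supersets of $P$.
Hence every $\varphi$ satisfying (CM) has
\begin{equation}\label{eq:P}
\sum_{i\in P}\varphi_i(w_t)\ge\sum_{i\in P}\varphi_i(v_t).
\end{equation}

(1) Suppose that $\varphi$ is such a solution, and let $F(t)=\sum_{i\in P}\varphi_i(v_t)$.
Then $F(2t)\ge F(t)$ by \eqref{eq:P}.
By (C), $F(1/9)\ge\lim_kF(2^{-k}/9)=F(0)$.
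But (E) and (NP) give $F(0)=1$ and $F(1/9)<1$.

(2) Suppose that $\varphi=\Phi(Bz)$ satisfies (NP) and (CM).
We use the functional equation argument of \citet{casajus2015} and \citet{fkn2025}.
Let $v$ be $v_t$ or $w_t$ with $t=1/18$, and put $X=\sum_kBz_k(v)>0$.
By (EES), there are functions $\gamma_i$ such that $\Phi_i(f)(v)=\gamma_i(f_i(v))$ whenever $\sum_kf_k(v)=X$.
Constant benchmarks and (E) show that $\sum_i\gamma_i(x_i)=1$ whenever $x(N)=X$.
Letting a third player hold $X-s-s'$, we obtain
\[
\gamma_i(s)+\gamma_j(s')=\gamma_i(s+s')+\gamma_j(0)\qquad(i\ne j).
\]
Hence $\psi=\gamma_i-\gamma_i(0)$ does not depend on $i$ and is additive.
By (OET), applied to constant benchmarks with $x_i=x_j=0$, all $\gamma_i(0)$ are equal.
Since player $7$ is null, they are zero.
So $\psi(X)=1$, and $\varphi_i(v)=Bz_i(v)/X$ because this ratio is rational.
The group $P$ thus receives $(2+3t)/(2+4t)$ in $v_t$ and the smaller amount $(2+6t)/(2+8t)$ in $w_t$.
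This contradicts \eqref{eq:P}.
\end{proof}

For a game $v$, let $m_i$ be the largest marginal contribution of player $i$, and let
\[
\omega(L)=\max_{T\subseteq N\setminus L}\bigl(v(T\cup L)-v(T)\bigr).
\]
Monotonicity and telescoping give
\begin{equation}\label{eq:omega}
m_i\le\omega(L)\quad(i\in L),\qquad \omega(L)\le\sum_{i\in L}m_i,\qquad \omega(L)\le\omega(N)=v(N).
\end{equation}

\begin{lemma}\label{lem:null}
Let $f$ be responsive, with $\kappa=\kappa(f)$.
If $j$ is null in $v$, then $f_i(v)-f_j(v)\ge\kappa m_i$ for all $i$.
Consequently, $K(f)$ exists and $0<K(f)\le1/\kappa$.
\end{lemma}

\begin{proof}
The case $i=j$ is trivial, so let $i\ne j$.
Define $v^0(S)=v(S)$ if $\{i,j\}\subseteq S$, and $v^0(S)=v(S\setminus\{i,j\})$ otherwise.
This is a monotone game in which $i$ and $j$ are symmetric, so $f_i(v^0)=f_j(v^0)$.
We have $v^0\le v$.
As $j$ is null, the two games differ only at the coalitions $T\cup i$ with $T\subseteq N\setminus\{i,j\}$, and there the difference is $v(T\cup i)-v(T)$.
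Passing from $v^0$ to $v$ by increases at these coalitions gives
\[
f_i(v)-f_j(v)\ge\kappa\sum_{T\subseteq N\setminus\{i,j\}}\bigl(v(T\cup i)-v(T)\bigr)\ge\kappa m_i .
\]
The last step uses again that $j$ is null.
By \eqref{eq:omega}, $\sum_i(f_i(v)-f_j(v))\ge\kappa v(N)$.
Thus $K(f)$ is the supremum of $v(N)/\sum_i(f_i(v)-f_j(v))$ over nonzero games with a null player $j$, and each such ratio lies in $(0,1/\kappa]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\kappa=\kappa(f)$.
By Lemma~\ref{lem:null}, $\tau\le\min\{1,K\kappa\}/24$, and clearly $\varepsilon\le\tau$.

\medskip\noindent\emph{Step 1: $z_v$ is steep.}
Let $i\notin L$ and $T\subseteq N\setminus(L\cup i)$.
Both $v(T\cup L)-v(T)$ and $v(T\cup i\cup L)-v(T\cup i)$ are at most $v(T\cup L\cup i)-v(T)$.
Summing over $T$ gives $q_v(L)\le2\tau q_v(L\cup i)$.
By \eqref{eq:omega}, $\varepsilon\sum_{k\in L}Sh_k(v)\le\tau^n\omega(L)\le q_v(L)$. Hence
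\[
z_v(L)\le2q_v(L)\le4\tau q_v(L\cup i)\le8\tau z_v(L\cup i)\le\tfrac13z_v(L\cup i).
\]
So $CSS(f)$ is well defined and satisfies (E).
With $c(t)=t$ and $x=Kf(v)$, its value is $y=\Gamma(x,z_v)$.

\medskip\noindent\emph{Step 2: (NP).}
If $i$ is not null, then $y_i\ge z_v(\{i\})>0$.
Let $j$ be null.
By Lemma~\ref{lem:null}, $x_j=\min_ix_i$.
For $L\ne N$ we have $q_v(L)\le(2\tau)^{n-|L|}\omega(L)\le2\tau\omega(L)$.
Using \eqref{eq:omega}, the bound $Sh_i(v)\le m_i$, and Lemma~\ref{lem:null}, we obtain
\[
z_v(L)\le3\tau\sum_{i\in L}m_i\le\frac{3\tau}{K\kappa}\sum_{i\in L}(x_i-x_j)\le\sum_{i\in L}(x_i-x_j).
\]
For $L=N$, the inequality $z_v(L)\le\sum_{i\in L}(x_i-x_j)$ is \eqref{eq:K}.
Lemma~\ref{lem:basic}(3) gives $y_j=0$.

\medskip\noindent\emph{Step 3: ($f$-OE).}
By Lemma~\ref{lem:basic}(2), $x_i=x_j$ implies $y_i=y_j$.
If $x_i>x_j$, then $i$ is not null by Lemma~\ref{lem:null}.
So $y_i>0$, and $y_i>y_j$ by Lemma~\ref{lem:basic}(2).

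\medskip\noindent\emph{Step 4: (SCM).}
Let $w$ be an $S$-increase of $v$ by $\delta$, and put $x'=Kf(w)$.
By responsiveness, $x'-x$ equals some $a$ on $S$ and some $-b$ off $S$, with $a+b\ge K\kappa\delta$.
The change $D=z_w-z_v$ is
\[
D(L)=\delta\bigl((1-\varepsilon)\chi(L)+\varepsilon\sigma(L)\bigr),\qquad
\chi(L)=\tau^{\,n-|L|}\bigl(\mathbf 1[L\subseteq S]-\mathbf 1[L\cap S=\emptyset]\bigr).
\]
Here $\sigma=(Sh(w)-Sh(v))/\delta$ is positive on $S$ and negative off $S$, and $|\sigma(U)|\le1$ for every $U$.
We verify (i)--(iii) of Lemma~\ref{lem:mono} for all pairs $M\subsetneq L$.

Suppose that $L\setminus M\subseteq S$.
Then $L$ meets $S$, so $\chi(L)\ge0$.
If $\chi(M)>0$, then $M\subseteq S$, so $L\subseteq S$ and $\chi(L)>\chi(M)$.
Thus $\chi(L)\ge\chi(M)$ in every case.
Together with $\sigma(L\setminus M)>0$, this gives (i).

Suppose that $L\setminus M$ is disjoint from $S$.
Then $L\not\subseteq S$, so $\chi(L)\le0$.
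If $\chi(M)<0$, then $L\cap S=\emptyset$ and $\chi(L)<\chi(M)$.
Together with $\sigma(L\setminus M)<0$, this gives (ii).

In the remaining case $S\ne N$, so $\chi(N)=0$ and $|\chi|\le\tau$.
Hence $|D(L)-D(M)|\le3\tau\delta<K\kappa\delta\le a+b$, which is (iii).

Now join $(x,z_v)$ to $(x',z_w)$ by a line segment.
Convex combinations of steep functions are steep.
Cut the segment at the finitely many points where a coordinate of $x$ in $S$ crosses one outside $S$.
On each piece, the two endpoints are nondecreasing in a common order.
The increments over a piece are a positive multiple of $(x'-x,D)$, so (i)--(iii) hold for them.
Applying Lemma~\ref{lem:mono} to each piece proves (SCM).

\medskip\noindent\emph{Step 5: the remaining claims.}
The constants $K$, $\tau$, and $\varepsilon$ do not depend on $v$.
The map $v\mapsto z_v$ is linear, commutes with renaming the players, and satisfies $z_{v^d}=z_v$.
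Hence (A), (H), and (SD) pass from $f$ to $CSS(f)$.
So does (C), by Lemma~\ref{lem:basic}(4).

Finally, let $f=Sh$, so that $K=1$.
The smallest Shapley weight $p_*$ is $p_s$ with $s=\lfloor(n-1)/2\rfloor$, and $p_{s+1}/p_s=(s+1)/(n-1-s)\le2$.
Hence $\kappa\le3p_*$ and $2\tau\le p_*$.
For $L\ne N$,
\[
q_v(L)\le2\tau\sum_{i\in L}m_i\le\sum_{i\in L}Sh_i(v).
\]
So $Sh(v)$ lies in $C(z_v)$ and is its own projection.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
Theorem~\ref{thm:main} shows that (2) implies (3), and (3) clearly implies (1).
Assume that $\varphi$ satisfies ($f$-OE) and (SCM).
In the game $v(T)=|T|/n$, all players have the same payoff under $f$, and hence under $\varphi$.
Let $w$ be the $S$-increase of $v$ by $1/(2n)$, where $|S|=s\le n-1$.
For $i\in S$ and $j\notin S$, (SCM) gives $\varphi_i(w)>\varphi_j(w)$.
Therefore $d_s/(2n)=f_i(w)-f_j(w)>0$.
\end{proof}

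\section{Proofs in Section~\ref{sec:var}}

We use the notation of Section~\ref{sec:var}, and define $x^L_k$ in the same way for $L=N$.
The next lemma replaces \eqref{eq:K}.

\begin{lemma}\label{lem:cover}
For every $L\subseteq N$,
\[
\mu\,\alpha^{\,n-|L|}\,\omega(L)\le\sum_{k=1}^{|L|}\alpha^{1-k}x^L_k .
\]
\end{lemma}

\begin{proof}
List $L$ as $i_1,\dots,i_l$ with $x_{i_k}=x^L_k$, and let $T\subseteq N\setminus L$ attain $\omega(L)$.
Fix $t\in[\alpha,1-\alpha]$, and let the random set $X$ contain each player independently with probability $t$.
Put $\partial_iv(S)=v(S\cup i)-v(S\setminus i)\ge0$ and $\beta_i(t)=\mathbb E\,\partial_iv(X)$.
Defining $\beta_i$ by the same formula on all of $[0,1]$, we have $x_i=\int\beta_i\,d\xi$.

Let $P_k=\{i_1,\dots,i_k\}$, $X_k=X\cap(L\setminus P_k)$, and
\[
e_k=\mathbb E\bigl[v(T\cup P_k\cup X_k)-v(T\cup X_k)\bigr].
\]
Then $e_0=0$ and $e_l=\omega(L)$.
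Conditioning on whether $i_k\in X$ gives
\[
e_k-e_{k-1}=(1-t)\,\mathbb E\,\partial_{i_k}v(T\cup P_{k-1}\cup X_k)+t\,\mathbb E\,\partial_{i_k}v(T\cup X_k).
\]
Each expectation on the right is the conditional expectation of $\partial_{i_k}v(X)\ge0$ given an event that fixes $X$ on $(N\setminus L)\cup P_{k-1}$.
Such an event has probability at least $\alpha^{n-l+k-1}$.
Hence $e_k-e_{k-1}\le\alpha^{-(n-l+k-1)}\beta_{i_k}(t)$.
Sum over $k$ and integrate over $[\alpha,1-\alpha]$ with respect to $\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
If $\xi((0,1))=0$, then $d_2=p^4_1+p^4_2=0$ for four players.
The proof of Corollary~\ref{cor:linear} uses only games of total worth one, so ($f$-OE) and (SCM) are incompatible on $\mathcal G$.

Assume that $\xi((0,1))>0$.
We show that \eqref{eq:phi2} has the stated properties.
A single player receives $v(N)$, so we may take $n\ge2$.
With $\gamma=\log(2/\alpha)$, we have $c'(t)=\mu(1+\gamma/t)e^{-\gamma/t}\in(0,1]$, and $c(t)\to\infty$ as $t\to\infty$.
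So $c$ meets the requirements of Appendix~\ref{app:alloc}.
Write $J=O+R$.

\medskip\noindent\emph{Step 1: $z$ is steep.}
The functions $O$ and $R$ are nonnegative, vanish at $\emptyset$, and are nondecreasing in $L$.
Let $L\ne N$ and choose $k\notin L$.
By \eqref{eq:omega}, $O(L)\le\omega(L)$.
In $R(L)$, each of the factors $v(N)-v(T)$ and $v(T)$ is at most $\omega(L)$.
The weights in each of its two sums total at most one, since $\sum_{T\ni k}p_{|T|-1}=\sum_{T\not\ni k}p_{|T|}=1$.
Hence $J(L)\le3\omega(L)$.

Let $i\notin L$.
If $L\cup i\ne N$, then $z(L)\le\theta z(L\cup i)$.
If $L\cup i=N$, then $z(L)\le3\theta v(N)$.
Since $\theta\le1/12$, $z$ is steep.
Thus $\varphi(N,v)=\Gamma(x,z)$ is well defined and efficient.
Since $3\theta\le\alpha$, we also have
\begin{equation}\label{eq:zbound}
z(L)\le\alpha^{\,n-|L|}\omega(L)\le1\qquad\text{for all }L\subseteq N .
\end{equation}

\medskip\noindent\emph{Step 2: (NP) and ($f$-OE).}
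If $i$ is not null, then $x_i>0$, so $\varphi_i(N,v)\ge z(\{i\})>0$.
A null player $j$ has $x_j=0=\min_ix_i$.
By Lemma~\ref{lem:basic}(3), she receives zero provided that $\sum_{i\in L}c^{-1}(x_i)\ge z(L)$ for all $L$.

To check this, we may assume that $\zeta=z(L)>0$.
Lemma~\ref{lem:cover} and \eqref{eq:zbound} give $\mu\zeta\le\sum_k\alpha^{1-k}x^L_k$.
As $\sum_k2^{-k}<1$, some $k$ satisfies $\alpha^{1-k}x^L_k\ge2^{-k}\mu\zeta$.
Using $\zeta\le1$, we get
\[
x^L_k\ge\mu\zeta\Bigl(\frac\alpha2\Bigr)^k\ge\mu\,\frac\zeta k\Bigl(\frac\alpha2\Bigr)^{k/\zeta}=c\Bigl(\frac\zeta k\Bigr).
\]
So at least $k$ players in $L$ have $c^{-1}(x_i)\ge\zeta/k$, as required.
This proves (NP).
If $x_i>x_j$, then $i$ is not null, and ($f$-OE) follows from Lemma~\ref{lem:basic}(2).

\medskip\noindent\emph{Step 3: (SCM) for $S\ne N$.}
Consider an $S$-increase by $\delta$, and let $\Delta$ denote the resulting change in any quantity.
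Then $\Delta x$ equals $a=p_{|S|-1}\delta>0$ on $S$ and $-b=-p_{|S|}\delta<0$ off $S$.
Since $x$ is linear in $v$, we may split the increase into finitely many steps and assume that the old and new benchmark vectors are nondecreasing in a common order.
We verify (i)--(iii) of Lemma~\ref{lem:mono} for $D=\Delta z$.

For every $L\ne N$, the weights in $O(L)$ total less than one, and they are attached to the same players before and after the increase. Hence
\[
-b<\Delta O(L)<a,\qquad
\Delta R(L)=-a\,\mathbf 1[S\supseteq N\setminus L]+b\,\mathbf 1[S\subseteq L].
\]
Also $D(N)=0$.
It follows that $|D(L)|\le2\theta(a+b)$ for all $L$, which gives (iii).

Let $M\subsetneq L$ be initial segments, and put $U=L\setminus M$, $h=|U|$, and $B=N\setminus L$.
The players of $U$ occupy the top $h$ positions in $L$.

Suppose that $U\subseteq S$.
Then $S\not\subseteq M$, and for $L\ne N$ we have $\Delta O(L)=(1-\eta^h)a+\eta^h\Delta O(M)$.
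\begin{itemize}
\item Let $B\subseteq S$. Then $N\setminus M\subseteq S$, so $\Delta J(M)=\Delta O(M)-a<0$.
If $L=N$, then $D(L)=0>D(M)$.
Otherwise $\Delta J(L)=\Delta O(L)-a=\eta^h\Delta J(M)$, and
\[
D(L)-D(M)=\theta^{|B|}(\eta^h-\theta^h)\Delta J(M)>0 .
\]
\item Let $B\not\subseteq S$. Then $\Delta J(M)=\Delta O(M)$ and $\Delta J(L)\ge\Delta O(L)$, so
\[
\frac{D(L)-D(M)}{\theta^{|B|}}\ge(1-\eta^h)a-(\theta^h-\eta^h)\Delta O(M)\ge(1-\theta^h)a>0 .
\]
\end{itemize}
This proves (i).

Suppose that $U\cap S=\emptyset$.
Then $S\not\supseteq N\setminus M$, and for $L\ne N$ we have $\Delta O(L)=-(1-\eta^h)b+\eta^h\Delta O(M)$.
\begin{itemize}
\item Let $B\cap S=\emptyset$. Then $S\subseteq M$, so $\Delta J(M)=\Delta O(M)+b>0$.
If $L=N$, then $D(L)=0<D(M)$.
Otherwise $\Delta J(L)=\Delta O(L)+b=\eta^h\Delta J(M)$, and
\[
D(L)-D(M)=\theta^{|B|}(\eta^h-\theta^h)\Delta J(M)<0 .
\]
\item Let $B\cap S\ne\emptyset$. Then $\Delta J(M)=\Delta O(M)$ and $\Delta J(L)\le\Delta O(L)$, so
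\[
\frac{D(L)-D(M)}{\theta^{|B|}}\le-(1-\eta^h)b-(\theta^h-\eta^h)\Delta O(M)\le-(1-\theta^h)b<0 .
\]
\end{itemize}
This proves (ii), and Lemma~\ref{lem:mono} applies.

\medskip\noindent\emph{Step 4: (SCM) for $S=N$.}
Every coordinate of $x$ rises by $p_{n-1}\delta$, so the order is unchanged.
For $L\ne N$,
\[
\Delta J(L)=(1-\eta^{|L|})\,p_{n-1}\delta+\delta\sum_{N\setminus L\subseteq T\subsetneq N}p_{|T|-1}.
\]
This is nondecreasing in $L$, zero for $L=\emptyset$, positive otherwise, and at most $\delta$.
Since $D(L)=\theta^{n-|L|}\Delta J(L)$ and $D(N)=\delta$, the function $D$ is strictly increasing.
So (i) holds and Lemma~\ref{lem:mono} applies.

\medskip\noindent\emph{Step 5: (NPO).}
Let $j$ be null, and let $x'$ and $z'$ belong to the subgame on $N'=N\setminus j$.
The identity $p^{n-1}_s=p^n_s+p^n_{s+1}$ shows that $x'$ is the restriction of $x$ to $N'$.
We claim that
\[
z(L\cup j)=z'(L)\qquad\text{for all }L\subseteq N' .
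\]
This is clear for $L=N'$.
Otherwise the powers of $\theta$ agree.
The terms $O$ agree because $j$ adds a zero at the end of the list.
The terms $R$ agree by the same identity, after pairing $T$ with $T\cup j$.

Since $z(L)\le z(L\cup j)$, it follows that $(y',0)\in C(z)$ if and only if $y'\in C(z')$.
By Step 2, the maximizer in \eqref{eq:phi2} gives zero to $j$.
Its restriction to $N'$ therefore solves the problem for the subgame.

\medskip\noindent\emph{Step 6: the remaining axioms.}
The pair $(x,z)$ is continuous in $v$ and commutes with renaming the players.
This gives (C), by Lemma~\ref{lem:basic}(4), and (A).
If $\xi$ is symmetric, then $p_s=p_{n-1-s}$.
Passing to $v^d$ then leaves $x$ unchanged and exchanges the two sums in $R(L)$, which gives (SD).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:vote}]
Restrict the solution $\varphi$ of Theorem~\ref{thm:var} for $f=Bz$ to simple games.

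(1) Let $w$ arise from $v$ by a transfer from $j$ to $i$, and let $\bar v=\max\{v,w\}$.
We can pass from $v$ to $\bar v$ by increases at coalitions containing $i$ but not $j$.
We can pass from $w$ to $\bar v$ by increases at coalitions containing $j$ but not $i$.
By (SCM),
\[
\varphi_i(v)\le\varphi_i(\bar v)\le\varphi_i(w),\qquad
\varphi_j(v)\ge\varphi_j(\bar v)\ge\varphi_j(w).
\]
Since $v\ne w$, at least one inequality in each chain is strict.

(2) Define $w(S)=v(S\cup j)$ if $i\in S$, and $w(S)=v(S\setminus j)$ otherwise.
Voter $j$ is null in $w$ but not in $v$, so $w\ne v$, and $w$ arises by a transfer from $j$ to $i$.
Deleting $j$ from $w$ gives the game in which $i$ has annexed $j$.
The claim follows from (1) and (NPO).

(3) For $i\in N_1$, the Banzhaf payoff in the bicameral game is $Bz_i(v_1)$ times the positive constant $2^{-|N_2|}\sum_{T\subseteq N_2}v_2(T)$.
Apply ($Bz$-OE) in both games.
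\end{proof}

\section{Proofs in Section~\ref{sec:disc}}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Suppose that $\varphi$ satisfies (COV).
Given $v$, choose $e\in\mathbb R^N_+$ such that $f(v)+e$ has equal coordinates.
Since $f$ satisfies (COV), ($f$-OE) shows that $\varphi(v)+e$ also has equal coordinates.
So $\varphi(v)-f(v)$ has equal coordinates, and (E) gives $\varphi=ESS(f)$.
Hence $\varphi$ satisfies (AD).

Suppose that $\varphi$ satisfies (AD), and let $i$ have the same marginal contributions in $v$ and $w$.
The games $v^-(S)=v(S\setminus i)$ and $w^-(S)=w(S\setminus i)$ are monotone, $i$ is null in both, and $v+w^-=w+v^-$.
By (AD) and (NP), $\varphi_i(v)=\varphi_i(w)$.
Hence $\varphi$ satisfies (M).

Suppose that $\varphi$ satisfies (M).
It satisfies (ET) by ($f$-OE).
We check that the induction of \citet{young1985} stays within monotone games.
Raising each Harsanyi dividend of $v$ to the largest dividend among coalitions of the same size, write
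\[
v=v^*-\sum_{T\in\mathcal T}\lambda_Tu_T,
\]
where all players are symmetric in $v^*$ and every $\lambda_T$ is positive.
We use induction on $|\mathcal T|$.
Let $I=\bigcap_{T\in\mathcal T}T$, with $I=N$ if $\mathcal T$ is empty.
For $i\notin I$, choose $T\in\mathcal T$ with $i\notin T$.
The game $v+\lambda_Tu_T$ is monotone, has a shorter representation, and gives $i$ the same marginal contributions as $v$.
So $\varphi_i(v)=Sh_i(v)$.
The players in $I$ are symmetric in $v$, and (E) and (ET) give $\varphi_i(v)=Sh_i(v)$ for them as well.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abizadeh and Vetta(2021)]{abizadehvetta}
Abizadeh, A. and A. Vetta (2021). A recursive measure of voting power that satisfies reasonable postulates. arXiv:2105.03006.

\bibitem[Banzhaf(1965)]{banzhaf1965}
Banzhaf, J. F. (1965). Weighted voting doesn't work: A mathematical analysis. \emph{Rutgers Law Review} 19, 317--343.

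\bibitem[Casajus(2015)]{casajus2015}
Casajus, A. (2015). Monotonic redistribution of performance-based allocations: A case for proportional taxation. \emph{Theoretical Economics} 10, 887--892.

\bibitem[Derks and Haller(1999)]{derkshaller1999}
Derks, J. and H. Haller (1999). Null players out? Linear values for games with variable supports. \emph{International Game Theory Review} 1, 301--314.

\bibitem[Diffo Lambo and Moulen(2002)]{diffo2002}
Diffo Lambo, L. and J. Moulen (2002). Ordinal equivalence of power notions in voting games. \emph{Theory and Decision} 53, 313--325.

\bibitem[Dubey et al.(1981)]{dnw1981}
Dubey, P., A. Neyman, and R. J. Weber (1981). Value theory without efficiency. \emph{Mathematics of Operations Research} 6, 122--128.

\bibitem[Dubey and Shapley(1979)]{dubeyshapley1979}
Dubey, P. and L. S. Shapley (1979). Mathematical properties of the Banzhaf power index. \emph{Mathematics of Operations Research} 4, 99--131.

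\bibitem[Dutta and Ray(1989)]{duttaray1989}
Dutta, B. and D. Ray (1989). A concept of egalitarianism under participation constraints. \emph{Econometrica} 57, 615--635.

\bibitem[Felsenthal(2016)]{felsenthal2016}
Felsenthal, D. S. (2016). A well-behaved index of a priori P-power for simple $n$-person games. \emph{Homo Oeconomicus} 33, 367--381.

\bibitem[Felsenthal and Machover(1995)]{fm1995}
Felsenthal, D. S. and M. Machover (1995). Postulates and paradoxes of relative voting power: A critical re-appraisal. \emph{Theory and Decision} 38, 195--229.

\bibitem[Felsenthal et al.(1998)]{fmz1998}
Felsenthal, D. S., M. Machover, and W. Zwicker (1998). The bicameral postulates and indices of a priori voting power. \emph{Theory and Decision} 44, 83--116.

\bibitem[Fujishige(1980)]{fujishige1980}
Fujishige, S. (1980). Lexicographically optimal base of a polymatroid with respect to a weight vector. \emph{Mathematics of Operations Research} 5, 186--196.

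\bibitem[Funaki et al.(2025)]{fkn2025}
Funaki, Y., Y. Koriyama, and S. Nakada (2025). A characterization of egalitarian and proportional sharing principles: An efficient extension operator approach. arXiv:2510.24388.

\bibitem[Groenevelt(1991)]{groenevelt1991}
Groenevelt, H. (1991). Two algorithms for maximizing a separable concave function over a polymatroid feasible region. \emph{European Journal of Operational Research} 54, 227--236.

\bibitem[Hammer and Holzman(1992)]{hammerholzman1992}
Hammer, P. L. and R. Holzman (1992). Approximations of pseudo-Boolean functions; applications to game theory. \emph{Zeitschrift f\"ur Operations Research} 36, 3--21.

\bibitem[Hiraki et al.(2026)]{hiraki2026}
Hiraki, K., S. Ishihara, T. Kongo, and J. Shino (2026). ESENSC: A polynomial-time axiomatic alternative to SHAP. arXiv:2603.00496.

\bibitem[Hokari(2002)]{hokari2002}
Hokari, T. (2002). Monotone-path Dutta--Ray solutions on convex games. \emph{Social Choice and Welfare} 19, 825--844.

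\bibitem[Marichal(2000)]{marichal2000}
Marichal, J.-L. (2000). The influence of variables on pseudo-Boolean functions with applications to game theory and multicriteria decision making. \emph{Discrete Applied Mathematics} 107, 139--164.

\bibitem[Ruiz et al.(1996)]{ruiz1996}
Ruiz, L. M., F. Valenciano, and J. M. Zarzuelo (1996). The least square prenucleolus and the least square nucleolus: Two values for TU games based on the excess vector. \emph{International Journal of Game Theory} 25, 113--134.

\bibitem[Ruiz et al.(1998)]{ruiz1998}
Ruiz, L. M., F. Valenciano, and J. M. Zarzuelo (1998). The family of least square values for transferable utility games. \emph{Games and Economic Behavior} 24, 109--130.

\bibitem[van den Brink and van der Laan(1998)]{brinklaan1998}
van den Brink, R. and G. van der Laan (1998). Axiomatizations of the normalized Banzhaf value and the Shapley value. \emph{Social Choice and Welfare} 15, 567--582.

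\bibitem[Young(1985)]{young1985}
Young, H. P. (1985). Monotonic solutions of cooperative games. \emph{International Journal of Game Theory} 14, 65--72.

\end{thebibliography}

\end{document}
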